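# FILTERING WITH A CALIBRATED PROBE: AN INTEGRAL TEST FOR WHEN REMOVING TOKENS CANNOT LOWER THE SUCCESS RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-filtered decoding (QFD) removes the tokens that a probe considers unlikely to lead to success. If the probe is the exact Q-function, this cannot lower the success rate. A probe with limited information is not exact, however, even after perfect training: it is only calibrated. We ask which tokens can still be removed in that case. QFD loses its guarantee: with a calibrated probe that is arbitrarily close to exact, it can forfeit every success it drops and gain almost none in return. We then characterize the filters that remove a token when its estimate falls below a function $\psi(\widehat V)\le\widehat V$ of the estimated value of the state. With $\theta(v):=\sup_{w\le v}\psi(w)/w$, such a filter never lowers the success rate if $\int_0^1\theta(v)\,dv/v$ is below one, and can lower it to zero if the integral is above one. In the second case, its worst-case loss $L$ solves $\int_L^1\theta(v)\,dv/v=1$. These statements hold up to an explicit window that vanishes with $\theta(1)$, and the guarantees are independent of the generation length and the vocabulary. For example, the cutoff $\widehat V^2/9$ never hurts, whereas $\epsilon\widehat V$ can hurt for every $\epsilon>0$. QFD at threshold $c$ regains its guarantee if it acts only where $\widehat V\ge(1+o(1))\,c\ln(1/c)$, and the leading constant is optimal.

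## 1 INTRODUCTION

A language model can be steered toward a success criterion without changing its weights, by scoring the candidate tokens at each step and acting on the scores. Controlled decoding reweights the candidates (Mudgal et al., 2023). Value-filtered decoding (Einbinder et al., 2026) and Q-filtered decoding (Anonymous, 2026; Davidov et al., 2026) remove those that score below a threshold, which leaves many successful generations untouched. QFD is justified by a testing argument: if the filter's power is at least its type-I error at every state, the success probability cannot fall. Numbered results and tables on QFD refer to Anonymous (2026).

This argument assumes the exact Q-function, and two observations show that the probes in use are far from it. First, an exact filter emits only tokens of positive Q-value whenever one exists, and the Q-value of the last token is the reward. It therefore succeeds with probability one on every solvable prompt, at every threshold. Second, on DeepMath about 5% of successful validation completions contain an estimate below $0.0018$ (their Table 5), whereas exact Q-values would permit about 0.1% (their Lemma C.8).

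Training aims at something weaker than exactness. A probe that cannot tell two states apart learns the average of their Q-values. It is then right on average among the states that look alike to it, that is, calibrated. It has long been known that acting greedily on such averages can fail, while small steps and expectation–maximization (EM) steps improve the policy (Singh et al., 1994; Jaakkola et al., 1994; Dayan & Hinton, 1997; Russo, 2020). These results do not say when a token can be removed. Removal need be neither greedy nor small, and the EM bound is vacuous once a token with a positive estimate has probability zero. Appendix A discusses related work further.

### Our contribution

We determine when removal is justified by calibration alone. In Section 3, we call a decoding rule *sound* if it never lowers the success probability under a calibrated probe, and show that QFD can be as unsound as its drop rate allows (Proposition 3.3).

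In Section 4, we show that soundness is governed by a single integral. When it is below one, the filter gains an explicit multiple of the successes that it drops (Theorem 4.1). When it is above one, the filter can destroy every success (Theorem 4.2). Together these results identify the worst-case loss (Corollary 4.3), and show that QFD needs a margin of $\ln(1/c)$ between the value of a state and the threshold (Corollary 4.4). To our knowledge, these are the first matching necessary and sufficient conditions for removing actions on the basis of a calibrated Q-function.

In Section 5, we show that the guarantee uses only two moment conditions on base-model generations, and compare removal with reweighting.

## 2 NOTATIONS

A prompt $X$ is drawn from a finitely supported distribution $\mathcal D$. At the state $S_t=(X,Y_{1:t-1})$, the base policy $\pi$ draws a token $Y_t$ from a finite candidate set $\mathcal A(S_t)$, its support. Generation ends after $T\le T_{\max}$ tokens with a reward $R=r(X,Y_{1:T})\in\{0,1\}$. Probabilities and expectations without a subscript are under $\pi$, and sums over $t$ run to $T$. We write $p:=P(R=1)$, assumed positive, and $Q^\pi(S_t,y):=P(R=1\mid S_t,Y_t=y)$.

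A *removed fraction* $\varphi(y\mid S)\in[0,1]$ vanishes on at least one candidate at each state. It defines the policy $\mu\propto\pi(1-\varphi)$, whose success probability and *drop rate* are

$$p_\mu:=P_\mu(R=1),\qquad \mathrm{DR}(\mu):=\mathbb E\Big[1-\prod_t\big(1-\varphi(Y_t\mid S_t)\big)\ \Big|\ R=1\Big].$$

We call $\varphi$ a *filter* if it takes values in $\{0,1\}$. For a filter, let $m_t<1$ be the base probability of the tokens removed at $S_t$, and let $N:=\sum_t\varphi(Y_t\mid S_t)$ count the removed tokens in a base generation. A change of measure gives

$$p\,\mathrm{DR}(\mu)=P(R=1,\ N\ge1),\qquad p_\mu=\mathbb E\Big[R\,\mathbf 1\{N=0\}\prod_t\frac1{1-m_t}\Big]\ \ge\ p\,\big(1-\mathrm{DR}(\mu)\big).\tag{1}$$

A *probe* is any map $\widehat Q(S,y)\in[0,1]$. Its estimate of the value of a state is $\widehat V(S):=\sum_y\pi(y\mid S)\widehat Q(S,y)$. QFD at threshold $c$ removes $y$ when $\widehat Q(S,y)<\min\{c,\max_{y'\in\mathcal A(S)}\widehat Q(S,y')\}$.

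## 3 PROBLEM SETUP

At each step the decoder observes the *view* $H_t:=\big(\pi(\cdot\mid S_t),\widehat Q(S_t,\cdot)\big)$. A *rule* chooses the removed fraction as a function of the view.

**Definition 3.1** (Calibration and soundness). *A probe is calibrated if, for every real function $f$,*

$$\mathbb E\sum_t f(H_t,Y_t)\,\big(R-\widehat Q(S_t,Y_t)\big)=0.\tag{2}$$

*An instance consists of $\mathcal D$, $\pi$, $r$, $T_{\max}$ and a calibrated probe. A rule is sound if $p_\mu\ge p$ on every instance. It collapses if $p_\mu=0<p$ on some instance.*

Calibration is what ideal training on a limited representation provides.

**Proposition 3.2** (Optimal probes are calibrated). *Let $h(S)$ be any feature of the state that determines $\pi(\cdot\mid S)$, and let $n(h,y)$ count the steps with feature $h$ and token $y$. Among functions of $(h,y)$, the expected binary cross-entropy, summed over tokens, is minimized by*

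$$\widehat Q(h,y)=\frac{\mathbb E[R\,n(h,y)]}{\mathbb E[n(h,y)]},\tag{3}$$

*and this probe is calibrated.*

All our counterexamples use probes of the form (3), so none relies on sampling or optimization error. The first shows that QFD can attain the lower bound in (1) in the limit.

**Proposition 3.3** (QFD can lose all that it drops). *Let $0<c<p<1$ be rational and let $\epsilon>0$. There is an instance with base success probability $p$ and $|\widehat Q-Q^\pi|\le\epsilon$ everywhere, on which QFD at threshold $c$ satisfies*

$$\Big|\mathrm{DR}(\mu)-\frac{c}{1-c}\cdot\frac{1-p}{p}\Big|\le\epsilon,\qquad p_\mu\le p\,\big(1-\mathrm{DR}(\mu)\big)+\epsilon.$$

*On the same instance, the policy proportional to $\pi\min\{\widehat Q,c\}$ succeeds with probability at least $1-\epsilon$.*

Both propositions are proved in Appendix B. With $c$ close to $p$ and $p$ close to one, QFD turns a model that almost always succeeds into one that almost always fails. The last claim shows that the probe holds enough information to succeed, so the fault lies in how the rule uses it.

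## 4 SOUND FILTERS

In that example, QFD removes tokens that are only slightly worse than their alternatives. We therefore let the cutoff depend on the value of the state. Let $\psi:[0,1]\to[0,1]$ be any function with $\psi(v)\le v$ that is not identically zero, and set

$$\varphi_\psi(y\mid S):=\mathbf 1\big\{\widehat Q(S,y)<\psi(\widehat V(S))\big\}.$$

Some candidate has $\widehat Q\ge\widehat V$, so no fallback is needed. We assume no continuity or monotonicity of $\psi$. Define

$$\theta(v):=\sup_{0<w\le v}\frac{\psi(w)}{w},\qquad \bar\theta:=\theta(1),\qquad I(v):=\int_v^1\frac{\theta(w)}{w}\,dw,\qquad \Delta:=\bar\theta\Big(3+2\ln\frac1{\bar\theta}\Big),$$

with $\theta(0):=0$. Thus $\theta$ is the nondecreasing envelope of the relative cutoff, and $\Delta\to0$ as $\bar\theta\to0$.

**Theorem 4.1** (Improvement from calibration). *Let $v\in[0,1]$ satisfy $I(v)\le1-\Delta$. On every instance, the filter $\varphi_\psi$ satisfies*

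$$p_\mu-p\ \ge\ \frac{1-I(v)-\Delta}{\bar\theta}\;p\,\mathrm{DR}(\mu)\ -\ \bar\theta v.\tag{4}$$

*In particular, $\varphi_\psi$ is sound if $I(0)\le1-\Delta$.*

The proof is in Appendix C.2. At $v=0$, the theorem gives a guaranteed rate of exchange between dropped successes and net improvement. The next theorem shows that the critical value one cannot be improved. It also shows that the exchange rate is asymptotically optimal when $\bar\theta\to0$, $I(0)$ stays away from one, and $\theta(1-2\bar\theta)/\bar\theta\to1$.

**Theorem 4.2** (Matching instances).

*(a) If $v\in[0,1]$ satisfies $I(v)\ge1+\Delta$, there is an instance with $p>v$ on which $\varphi_\psi$ has $p_\mu=0$. In particular, $\varphi_\psi$ collapses if $I(0)\ge1+\Delta$.*

*(b) If $I(0)\le1-\Delta$ and $\theta(1-2\bar\theta)>0$, there is an instance on which $\varphi_\psi$ has $\mathrm{DR}(\mu)>0$ and*

$$p_\mu-p\ \le\ \frac{1-I(0)+\Delta}{(1-2\bar\theta)\,\theta(1-2\bar\theta)}\;p\,\mathrm{DR}(\mu).$$

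The construction, given in Appendix C.3, explains the integral. Suppose that every successful generation contains exactly one removed token, at a position the probe cannot predict. The filter destroys all these generations. Yet each of them avoids the removed tokens at every other step, and so lowers those tokens' estimates relative to the rest. Avoiding removed mass that totals $j$ has probability about $e^{-j}$, so each unit of removed mass changes $\widehat V$ by a factor of about $e$. The unit at value $v$ can hide a share $\theta(v)$ of the one necessary token while keeping its estimate below the cutoff. The whole token can be hidden once these shares, which sum to $\int\theta(v)\,dv/v$, reach one.

Combining the two theorems locates the worst-case loss.

**Corollary 4.3** (Worst-case loss). *Let $L$ be the supremum of $p-p_\mu$ over all instances, for the filter $\varphi_\psi$. Either $L=0$ and $I(0)<1+\Delta$, or $L>0$ and*

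$$\Big|\int_L^1\frac{\theta(w)}{w}\,dw-1\Big|<\Delta.$$

*Moreover, $\varphi_{\epsilon\psi}$ is sound for some $\epsilon\in(0,1]$ if and only if $I(0)<\infty$.*

Table 1 gives examples, with $\epsilon\in(0,1]$ arbitrary.

Table 1: Four cutoffs under a calibrated probe.

| Cutoff $\psi(v)$ | $I(0)$ | Conclusion |
|---|---|---|
| $\epsilon v$ | $\infty$ | collapses, and $\lvert\ln(1/L)-1/\epsilon\rvert<3+2\ln(1/\epsilon)$ |
| $\epsilon v/\ln(e/v)$ | $\infty$ | collapses |
| $v/(9\ln^2(e/v))$ | $1/9$ | sound |
| $v^2/9$ | $1/9$ | sound |

The first row bears directly on the testing argument for QFD. When $0<\widehat V<1$, the probe's next-token laws given success and failure are $\pi\widehat Q/\widehat V$ and $\pi(1-\widehat Q)/(1-\widehat V)$. Under these laws, the cutoff $\epsilon v$ has type-I error at most $\epsilon m_t$ and power at least $m_t$. With exact Q-values, a ratio of power to type-I error of one suffices to preserve the success probability. With calibrated ones, no fixed ratio suffices, although the possible loss decays exponentially in the ratio.

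Finally, we return to a constant threshold. The cutoff $\psi(v)=c\,\mathbf 1\{v\ge Mc\}$ runs QFD at states with $\widehat V\ge Mc$ and follows the base policy elsewhere. We call it *QFD with margin $M$*.

**Corollary 4.4** (The margin that QFD needs). *Let $1\le M\le1/c$. If $M-\ln M-3\ge\ln(1/c)$, then on every instance QFD with margin $M$ satisfies*

$$p_\mu-p\ \ge\ \big(M-\ln M-3-\ln(1/c)\big)\;p\,\mathrm{DR}(\mu)\ \ge\ 0.$$

*If $M+3\ln M+3\le\ln(1/c)$, it collapses. The transition therefore occurs at $M=\ln(1/c)+O(\ln\ln(1/c))$ as $c\to0$.*

Both corollaries are proved in Appendix C.4. At $c=0.0018$, for instance, margin $13$ guarantees a net gain at least as large as the probability of the successes dropped. Checking the margin requires no additional forward pass.

## 5 IMPERFECT PROBES AND REWEIGHTING

A learned probe will not satisfy (2) for every $f$, but Theorem 4.1 needs only two choices of $f$. Write $\widehat V_t:=\widehat V(S_t)$ and $\theta_t:=\theta(\widehat V_t)$, and let

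$$W:=\sum_t\theta_tm_t,\qquad G:=\mathbb E\sum_t\theta_tm_t\widehat V_t.$$

**Proposition 5.1** (Two moments suffice). *Let $I(v)\le1-\Delta$ and $\xi\ge0$. Let $\widehat Q$ be any probe, calibrated or not, for which $\varphi_\psi$ satisfies*

$$\mathbb E[RW]\ge G-\xi,\qquad \mathbb E[RN]\le G+\xi.\tag{5}$$

*Then (4) holds with $2\xi/\bar\theta$ subtracted from its right-hand side.*

The proof is in Appendix C.2. Both conditions in (5) concern means over labeled base-model generations, so they can be estimated without running the filter.

For comparison, rules that leave some probability on every token with a positive estimate can be analyzed with the classical EM bound.

**Proposition 5.2** (Reweighting). *Let each rule below follow $\pi$ wherever $\widehat V=0$.*

*(a) For every $c>0$, the rule $\mu\propto\pi\min\{\widehat Q,c\}$ is sound, and its drop rate is at most that of QFD at threshold $c$.*

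*(b) The rule $\mu\propto\pi\exp(\widehat Q/\beta)$ is sound for every $\beta\ge1/2$.*

*(c) For $\epsilon\in(0,1]$ and $\lambda>0$, subtracting $\lambda$ from the logits of the tokens with $\widehat Q<\epsilon\widehat V$ is sound if and only if $\epsilon\le(1-e^{-\lambda})/\lambda$.*

The proof is in Appendix D. By (c), a finite penalty of about $1/\epsilon$ is justified, for small $\epsilon$, on the same tokens whose removal can cause collapse.

## 6 DISCUSSION

Calibration justifies removing a token only when its estimate is small relative to the value of the state, by a factor that is summable across the scales of that value. This condition determines whether a filter is sound, how much it can lose, and how much it must gain per dropped success.

The analysis has limitations. The window $\Delta$ is narrow only when $\bar\theta$ is small, and we do not decide soundness inside it. The characterization covers cutoffs that depend on the view through $\widehat V$; a filter that uses more of the view may remove more. The guarantees are averages over prompts. Proposition 3.2 concerns the loss summed over tokens, so a probe trained with length normalization, as in the QFD experiments, needs (5) to be checked directly. Finally, we report no experiments. Our negative results are worst-case, and do not contradict the improvements measured for QFD.

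## REFERENCES

Anonymous. Filtering low-Q tokens: Improving success rates while preserving base-model successes. Under review for ICLR 2027, 2026.

L. E. Baum and J. A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bulletin of the AMS*, 73, 1967.

H. Davidov, B.-S. Einbinder, Y. Gal, Y. Romano, Y. W. Teh, and P. Rebeschini. Q-filtered decoding: Tuning LLMs while retaining their strengths. arXiv:2612.11172, 2026.

A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 81, 2011.

P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9, 1997.

B.-S. Einbinder, H. Davidov, Y. W. Teh, Y. Gal, and Y. Romano. Selective safety steering via value-filtered decoding. arXiv:2605.14746, 2026.

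D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1, 1973.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

T. Jaakkola, S. P. Singh, and M. I. Jordan. Reinforcement learning algorithm for partially observable Markov decision problems. In *NeurIPS*, 1994.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

S. Mudgal et al. Controlled decoding from language models. arXiv:2310.17022, 2023.

D. Russo. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.

D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *ICML*, 1994.

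C. Zhang et al. Calibration is not control: Intervention value for LLM-agent oversight. arXiv:2606.21399, 2026.

## A RELATED WORK

The closest work is the analysis of QFD (Anonymous, 2026; Davidov et al., 2026), from which we take removed fractions, the drop rate and the testing interpretation. Its improvement guarantee assumes exact Q-values. Its robustness result, Proposition D.1, bounds the change in a single decoding step, and Proposition 3.3 shows that uniform accuracy alone cannot extend it to a length-independent guarantee on success.

The probe (3) is the on-policy Q-function under state aggregation. Singh et al. (1994) showed that deterministic memoryless policies can be much worse than stochastic ones. Jaakkola et al. (1994) and Kakade & Langford (2002) obtain improvement from sufficiently small steps. Russo (2020) shows that greedy updates can amplify aggregation error by the horizon, even with on-policy weights, and Proposition 3.3 is in the same spirit. Theorems 4.1 and 4.2 make no assumption on the aggregation error, and locate the boundary between removals that are justified and those that are not.

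The soundness of $\mu\propto\pi\widehat Q$ is the inequality of Baum & Eagon (1967), and the Jensen bound in Appendix D is the EM argument of Dayan & Hinton (1997). Russo (2026) analyzes this update with exact Q-values. Condition (2) is a sequential form of multicalibration (Hébert-Johnson et al., 2018). Zhang et al. (2026) find that recalibrating a failure score need not improve decisions about when to intervene on an agent.

The exponential supermartingale in Lemma C.1 is standard (Freedman, 1973). An integral condition of a similar form characterizes the functions of a martingale's running maximum that can be insured (Dawid et al., 2011). That is a different problem, and we do not use the result.

## B PROOFS FOR SECTION 3

In all constructions, we say directly where generation stops. To stop with an `eos` token instead, append a step with that single candidate and let the feature reveal the reward. No rule changes such a step.

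*Proof of Proposition 3.2.* Assigning the value $q$ to $(h,y)$ contributes $-\mathbb E[R\,n(h,y)]\ln q-\mathbb E[(1-R)\,n(h,y)]\ln(1-q)$ to the loss, and (3) minimizes this. The view is a function $H(h)$ of the feature. Grouping steps by $(h,y)$, the left-hand side of (2) equals

$$\sum_{h,y}f(H(h),y)\Big(\mathbb E[R\,n(h,y)]-\widehat Q(h,y)\,\mathbb E[n(h,y)]\Big)=0.\qquad\square$$

*Proof of Proposition 3.3.* Take $n$ large, with $K:=cn$ and $pn$ integers.

**The instance.** There is one prompt, and tokens are fair bits. A level $k$ starts at $pn$. Generation stops with success at level $n$ and with failure at level $0$. Normally, token 1 raises the level by one and token 0 lowers it by one. When the level first reaches $K$, the two effects are reversed. They stay reversed until a token 0 has been emitted, and are normal from then on.

Each of the two phases, before and after first reaching $K$, lasts at most $n^3$ steps. If a phase runs out at level $k$, one deciding token gives success with base probability $k/n$. The feature is the level, together with whether the step is a deciding one.

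Under $\pi$ the level is a simple random walk, so the success probability from level $k$ is $k/n$. The untruncated walk is absorbed in expected time at most $n^2/4$ from any level. By Markov's inequality on blocks of $n^2$ steps, a phase runs out with probability at most $4^{-n}$.

**The probe.** It is exact at deciding steps. Let $\delta_k$ be the share of reversed states in the expected number of other visits to level $k$. By (3),

$$\widehat Q(k,0)=\frac{k-1+2\delta_k}{n},\qquad \widehat Q(k,1)=\frac{k+1-2\delta_k}{n},$$

so $|\widehat Q-Q^\pi|\le2/n$. For $k>K$ we have $\delta_k=0$. For $1\le k\le K$, condition on reaching $K$. The expected number of reversed visits to $k$ is $2^{-(K-k)}$. The untruncated walk visits $k$ on average $2k(n-K)/n=2k(1-c)$ times, and truncation lowers this by at most $4^{-n}n^2$. Hence, for large $n$,

$$\delta_k\le\frac{2^{-(K-k)}}{k(1-c)}<\frac12\qquad(1\le k\le K).$$

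**QFD.** Apart from deciding steps, nothing is removed above level $K$. At levels $k\le K$, token 0 is removed, because $\widehat Q(k,0)<k/n\le\min\{c,\widehat Q(k,1)\}$. After reaching $K$, QFD therefore emits only ones, stays reversed, and fails.

A successful base generation contains a removed token exactly when it reaches $K$, since it must then end the reversal with a token 0. Thus $p_\mu$ and $p(1-\mathrm{DR}(\mu))$ both converge to the probability that the walk reaches $n$ before $K$, which is $(p-c)/(1-c)$. This gives both displayed claims.

**Reweighting.** The policy proportional to $\pi\min\{\widehat Q,c\}$ always succeeds at a deciding step, so it can fail only by moving from level 1 to level 0. From a normal state, this move has probability $\delta_1$. To fail while reversed, it must emit token 1 at each level $2\le k\le K-1$, which has probability at most $(k+1)/(2k)\le3/4$ each time. Its failure probability is therefore at most $n^3\delta_1+(3/4)^{K-2}$, which tends to zero. $\square$

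## C PROOFS FOR SECTION 4

### C.1 Removed mass and removed tokens

The following lemma limits the removed mass that a generation can pass while containing few removed tokens.

**Lemma C.1.** *Let $(B_t)$ be a finite sequence of $\{0,1\}$-valued variables adapted to a filtration $(\mathcal F_t)$. Let $b_t:=P(B_t=1\mid\mathcal F_{t-1})$, $C:=\sum_tB_t$ and $\Gamma:=\sum_tb_t$. For $\eta\in(0,1/2]$ and $\epsilon\in(0,1]$, set $x:=(1-\eta)^{-1}\ln\frac1{\eta\epsilon}$. Then*

$$\mathbb E\big(\Gamma-x\max\{C,1\}\big)_+\ \le\ \epsilon\,P(C\ge1)\ \le\ \epsilon\min\{1,\mathbb E\Gamma\}.$$

*Proof.* Write $\lambda:=1-\eta$, so that $e^{-\lambda x}=\eta\epsilon$. Since $\mathbb E[\eta^{B_t}\mid\mathcal F_{t-1}]=1-\lambda b_t\le e^{-\lambda b_t}$, the variable $Z:=e^{\lambda\Gamma}\eta^{C}$ is the last term of a supermartingale started at one. Thus $\mathbb EZ\le1$.

On $\{C=0\}$, we use $z_+\le(e^{\lambda z}-1)_+/\lambda$ and $\eta\le\lambda$ to get

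$$(\Gamma-x)_+\le\frac{e^{-\lambda x}\big(e^{\lambda\Gamma}-1\big)}{\lambda}\le\epsilon(Z-1).$$

On $\{C\ge1\}$, we use $z_+\le e^{\lambda z}/(e\lambda)\le e^{\lambda z}$ to get

$$(\Gamma-xC)_+\le e^{\lambda\Gamma}(\eta\epsilon)^{C}\le\epsilon Z.$$

The expectation is therefore at most $\epsilon\big(\mathbb EZ-P(C=0)\big)\le\epsilon P(C\ge1)$. Finally, $P(C\ge1)\le\mathbb EC=\mathbb E\Gamma$. $\square$

### C.2 Proofs of Proposition 5.1 and Theorem 4.1

*Proof of Proposition 5.1.* Since $3\bar\theta\le\Delta\le1$, we have $\bar\theta\le1/3$. Write $G':=G+\xi$. By (1) and (5),

$$p\,\mathrm{DR}(\mu)\le\mathbb E[RN]\le G'.\tag{6}$$

Moreover, $\prod_t(1-m_t)^{-1}\ge1+\sum_tm_t\ge1+W/\bar\theta$. Substituting this into (1) and using (6) gives

$$p_\mu-p\ \ge\ \frac1{\bar\theta}\,\mathbb E\big[RW\,\mathbf 1\{N=0\}\big]-G'.\tag{7}$$

Condition (5) bounds $\mathbb E[RW]$ from below, so it remains to bound the part of it on $\{N\ge1\}$. We do so one level of $\theta$ at a time.

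For $u\in(0,\bar\theta)$, define

$$s(u):=\inf\{w:\theta(w)>u\},\qquad \Gamma^u:=\sum_tm_t\mathbf 1\{\theta_t>u\},\qquad N^u:=\sum_t\varphi_\psi(Y_t\mid S_t)\mathbf 1\{\theta_t>u\},$$

and let $s_v(u):=\max\{s(u),v\}$. Since $\theta$ is nondecreasing, Tonelli's theorem gives

$$W=\int_0^{\bar\theta}\Gamma^u\,du,\qquad I(v)=\int_0^{\bar\theta}\ln\frac1{s_v(u)}\,du.$$

The second integral is finite and $s_v$ is nondecreasing, so $s_v(u)>0$ for every $u$.

Apply Lemma C.1 to the summands of $N^u$, extended by zero after $T$, with $\eta=\bar\theta$ and $\epsilon=\bar\theta s_v(u)$. The conditional probabilities sum to $\Gamma^u$, because $\theta_t$ is determined by $S_t$. The constant $x$ of the lemma and its integral are

$$x(u)=\frac1{1-\bar\theta}\ln\frac1{\bar\theta^2s_v(u)},\qquad J:=\int_0^{\bar\theta}x(u)\,du=\frac{I(v)+2\bar\theta\ln(1/\bar\theta)}{1-\bar\theta}.$$

On $\{N\ge1\}$ we have $\max\{N^u,1\}\le N$, so

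$$R\,\Gamma^u\,\mathbf 1\{N\ge1\}\ \le\ x(u)\,RN+\big(\Gamma^u-x(u)\max\{N^u,1\}\big)_+.$$

By the lemma, the expectation of the last term is at most

$$\bar\theta\,s_v(u)\min\{1,\mathbb E\Gamma^u\}\ \le\ \bar\theta\,s(u)\,\mathbb E\Gamma^u+\bar\theta v\ \le\ \bar\theta\,\mathbb E\sum_tm_t\widehat V_t\mathbf 1\{\theta_t>u\}+\bar\theta v,$$

where the second step uses that $\theta_t>u$ implies $\widehat V_t\ge s(u)$. Integrating over $u$ and using (6),

$$\mathbb E\big[RW\,\mathbf 1\{N\ge1\}\big]\ \le\ JG'+\bar\theta G+\bar\theta^2v\ \le\ (J+\bar\theta)G'+\bar\theta^2v.$$

Subtracting this from $\mathbb E[RW]\ge G'-2\xi$ and substituting into (7) yields

$$p_\mu-p\ \ge\ \frac{1-J-2\bar\theta}{\bar\theta}\,G'-\bar\theta v-\frac{2\xi}{\bar\theta}.$$

Finally, $(1-\bar\theta)(1-J-2\bar\theta)=1-I(v)-\Delta+2\bar\theta^2$, so $1-J-2\bar\theta\ge1-I(v)-\Delta\ge0$. By (6), we may therefore replace $G'$ by $p\,\mathrm{DR}(\mu)$, which gives the claim. $\square$

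*Proof of Theorem 4.1.* The quantities $\theta_tm_t$ and $\varphi_\psi(Y_t\mid S_t)$ are functions of $(H_t,Y_t)$. Applying (2) to each, and then conditioning on $S_t$,

$$\mathbb E[RW]=\mathbb E\sum_t\theta_tm_t\widehat Q(S_t,Y_t)=G,\qquad \mathbb E[RN]=\mathbb E\sum_t\varphi_\psi(Y_t\mid S_t)\,\widehat Q(S_t,Y_t)\le G.$$

The inequality holds because a removed token has $\widehat Q<\psi(\widehat V_t)\le\theta_t\widehat V_t$. Proposition 5.1 now applies with $\xi=0$. $\square$

### C.3 Proof of Theorem 4.2

Let $m:=\bar\theta/2\le1/2$ and $a_j:=m(1-m)^j$. We describe prompts by unnormalized weights. Normalization leaves the probe unchanged, and divides $p$, $p_\mu$ and $p\,\mathrm{DR}(\mu)$ by the same constant.

**The instance.** At every step, $\pi$ emits token 0 with probability $m$ and token 1 otherwise. Fix $n\ge2$ and weights $d_1,\dots,d_n\ge0$ that sum to one. Prompt $i$ has weight $d_i$, and its target is the string of length $n$ whose only 0 is at position $i$. Generation fails and stops at the first token off the target, and succeeds on completing the target. The feature is the position $t$, and the probe is (3).

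Every target has probability $q:=a_{n-1}$. The weight $\rho_t$ of reaching position $t$ is at most $(1-m)^{t-1}$, because $m\le1-m$. For $t<n$, it follows that

$$\widehat V(t)=\frac q{\rho_t}\ge a_{n-t},\qquad \frac{\widehat Q(t,0)}{\widehat V(t)}=\frac{d_t}{m}.\tag{8}$$

**From $\theta$ to $\psi$.** Call position $t$ *exposed* if $\widehat Q(t,0)/\widehat V(t)<\theta(\widehat V(t))$. By the definition of $\theta$, this ratio is then below $\psi(w)/w$ for some $0<w\le\widehat V(t)$.

If $w<\widehat V(t)$, add a prompt of weight $\omega$ whose generations last $\ell$ steps, all with feature $t$, and always fail. This adds $\omega\ell$ to the expected number of visits to that feature and adds no successes. It therefore scales $\widehat Q(t,\cdot)$ by a common factor, and changes no other estimate. We choose $\omega\ell$ so that $\widehat V(t)$ becomes $w$. Taking $\ell$ large makes $\omega$ as small as we wish.

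After this padding, $\varphi_\psi$ removes token 0, and hence keeps token 1, at every exposed position. If every position with $d_t>0$ is exposed, the filter fails on prompts $1,\dots,n$ and drops all their successes, which have total weight $q$.

**Choosing the weights.** By (8), a position $t<n$ is exposed if $d_t<m\,\theta(a_{n-t})$. Monotonicity of $\theta$ and $\ln\frac1{1-m}\le\frac m{1-m}$ give $m\,\theta(a_j)\ge(1-m)\int_{a_{j+1}}^{a_j}\theta(w)\,dw/w$. Summing over $j$, and using $a_1\ge\bar\theta/4$,

$$\Sigma_n:=\sum_{t<n}m\,\theta(a_{n-t})\ \ge\ (1-m)\big(I(a_n)-I(a_1)\big),\qquad I(a_1)\le\bar\theta\ln\frac4{\bar\theta}.\tag{9}$$

We take $d_t:=\gamma\,m\,\theta(a_{n-t})$ for $t<n$, with $\gamma\in[0,1)$. Every position $t<n$ with $d_t>0$ is then exposed.

**Part (a).** The hypothesis implies

$$I(v)>1+\bar\theta+\bar\theta\ln(4/\bar\theta).$$

If $v=0$, replace it by a positive number for which this strict inequality still holds. By (9), $I(v)>I(a_1)$, so $v<a_1$. Let $n\ge2$ be the least integer with $a_n\le v$. Then $q=a_{n-1}>v$, and (9) gives

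$$\Sigma_n>(1-\bar\theta/2)(1+\bar\theta)\ge1.$$

Take $\gamma=1/\Sigma_n$ and $d_n=0$. After padding, $p_\mu=0$. If the padding weights are small enough, $p>v$.

**Part (b).** Since $I(0)\le1$, (9) gives

$$\liminf_{n\to\infty}\Sigma_n\ \ge\ I(0)-m-\bar\theta\ln(4/\bar\theta)\ >\ I(0)-\Delta.$$

We can therefore choose $n$ and $\gamma$ so that $\sum_{t<n}d_t=(I(0)-\Delta)_+$. The remaining weight satisfies $0<d_n\le1-I(0)+\Delta$.

To expose position $n$, put $\tau:=(1-2\bar\theta)\,\theta(1-2\bar\theta)$. Prompt $n$ reaches position $n$ with weight $\rho_*:=d_n(1-m)^{n-1}$. Before padding, add a prompt of weight $z:=\rho_*/\tau$ that has a single step, with feature $n$, and succeeds exactly on token 1. This does not affect (8).

At feature $n$, token 0 succeeds only on prompt $n$, and token 1 succeeds on every other visit. Hence

$$\widehat Q(n,0)\le\frac{\rho_*}{\rho_*+z}<\tau\le\bar\theta,\qquad \widehat V(n)\ge(1-m)\big(1-\widehat Q(n,0)\big)\ge1-2\bar\theta.$$

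It follows that $\widehat Q(n,0)/\widehat V(n)<\theta(1-2\bar\theta)\le\theta(\widehat V(n))$, so position $n$ is exposed.

After padding, and before normalization, $p=q+(1-m)z$, $p_\mu=z$ and $p\,\mathrm{DR}(\mu)=q$. Since $m\rho_*=d_nq$,

$$\frac{p_\mu-p}{p\,\mathrm{DR}(\mu)}=\frac{mz-q}{q}=\frac{d_n}{\tau}-1\le\frac{1-I(0)+\Delta}{\tau}.\qquad\square$$

### C.4 Proofs of the corollaries

*Proof of Corollary 4.3.* An instance with a deterministic base policy shows that $L\ge0$. If $I(L)\ge1+\Delta$, Theorem 4.2(a) gives a loss greater than $L$, which is impossible. If $L>0$ and $I(L)\le1-\Delta$, then $\bar\theta\le1/3$ and Theorem 4.1 gives $L\le\bar\theta L<L$, which is also impossible. This proves the first claim.

Replacing $\psi$ by $\epsilon\psi$ multiplies $I(0)$ and $\bar\theta$ by $\epsilon$. If $I(0)<\infty$, the new value of $I(0)+\Delta$ tends to zero with $\epsilon$, and Theorem 4.1 gives soundness for small $\epsilon$. If $I(0)=\infty$, Theorem 4.2(a) gives collapse for every $\epsilon$. $\square$

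*Proof of Corollary 4.4.* Here $\theta(v)=M^{-1}\mathbf 1\{v\ge Mc\}$, so

$$\bar\theta=\frac1M,\qquad I(0)=\frac{\ln(1/c)-\ln M}{M},\qquad \Delta=\frac{3+2\ln M}{M}.$$

Substitute these values into Theorems 4.1 and 4.2(a) with $v=0$. $\square$

## D PROOF OF PROPOSITION 5.2

Each of the three rules has $\mu>0$ on the candidates with $\widehat Q>0$. Applying (2) to $\mathbf 1\{\widehat Q=0\}$ shows that successful base generations contain no other candidates. Let $f:=\ln(\mu/\pi)$ where $\widehat Q>0$, and $f:=0$ elsewhere. By Jensen's inequality and (2),

$$p\ln\frac{p_\mu}{p}=p\ln\mathbb E\big[e^{\sum_tf(H_t,Y_t)}\,\big|\,R=1\big]\ \ge\ \mathbb E\Big[R\sum_tf(H_t,Y_t)\Big]=\mathbb E\sum_t\kappa(S_t),$$

where $\kappa(S):=\sum_y\pi(y\mid S)\,\widehat Q(S,y)\,f(H,y)$ and $H$ is the view at $S$. For soundness, it suffices to show that $\kappa\ge0$ at a fixed state with $\widehat V>0$. Below, $\mathbb E_\pi$ and $\mathbb E_\mu$ average over the next token at this state.

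**(a)** Write $g:=\mu/\pi$. On the support of $\mu$, both $\ln g$ and $\widehat Q/g\propto\max\{1,\widehat Q/c\}$ are nondecreasing functions of $\widehat Q$. Their covariance under $\mu$ is therefore nonnegative, and

$$\kappa=\mathbb E_\mu\big[(\widehat Q/g)\ln g\big]\ \ge\ \mathbb E_\mu[\widehat Q/g]\;\mathbb E_\mu[\ln g]=\widehat V\,\mathrm{KL}(\mu\,\|\,\pi)\ge0.$$

The removed fraction is $1-\min\{\widehat Q,c\}/\min\{\max_y\widehat Q,c\}$. It vanishes on every token that QFD keeps, which gives the comparison of drop rates.

**(b)** Let $s:=\mathbb E_\pi[\widehat Q^2]/\widehat V\in(0,1]$ and $x:=\widehat Q-s$. Then $\kappa=-\widehat V\ln\mathbb E_\pi e^{x/\beta}$. We claim that

$$e^{2x}\le1+2x+\frac{2x^2}{s}=1+\frac{2\widehat Q(\widehat Q-s)}{s}.$$

For $x\le0$, this follows from $e^{2x}\le1+2x+2x^2$. For $x>0$, we have $0<s\le1-x$, and it follows from $e^{2x}\le\frac{1+x}{1-x}=1+2x+\frac{2x^2}{1-x}$.

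By the choice of $s$, the right-hand side has mean one under $\pi$. For $\beta\ge1/2$, Jensen's inequality then gives $\mathbb E_\pi e^{x/\beta}\le(\mathbb E_\pi e^{2x})^{1/(2\beta)}\le1$, so $\kappa\ge0$.

**(c)** Let $m$ be the base probability of the penalized tokens. Then

$$\kappa\ \ge\ -\lambda\epsilon m\widehat V-\widehat V\ln\big(1-m(1-e^{-\lambda})\big)\ \ge\ m\widehat V\big(1-e^{-\lambda}-\lambda\epsilon\big),$$

which proves sufficiency.

For necessity, suppose that $(1-e^{-\lambda})/\lambda<\epsilon'<\epsilon$. For large $n$, let $\pi$ emit $n$ independent bits, each equal to 0 with probability $m=1/(\epsilon'n)$. A generation succeeds if it contains exactly one 0. With a constant feature, (3) gives $\widehat V=p$ and $\widehat Q(0)=\epsilon'p$, so token 0 alone is penalized. Consequently, as $n\to\infty$,

$$\frac{p_\mu}{p}=\frac{e^{-\lambda}}{\big(1-m(1-e^{-\lambda})\big)^n}\ \longrightarrow\ \exp\Big(\frac{1-e^{-\lambda}}{\epsilon'}-\lambda\Big)<1.\qquad\square$$
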